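# The Price of Reward Biasing: An Equipartition Law for Reward-Biased Maximum Likelihood Estimation in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-biased maximum likelihood estimation (RBMLE) explores by adding $\alpha(t)$ times the optimal reward to the log-likelihood. We determine what this bias costs in linear bandits. Almost surely the regret is $(k/2+o(1))\,\alpha(T)$, where $k$ is the number of parameter directions that optimal play leaves unidentified. The coefficient does not otherwise depend on the gaps, the number of actions or the noise. This law holds in every finite model, however slowly the bias grows. For $\alpha(t)\propto t^s$ with $1/2<s<1$, it holds for all compact, possibly random, action sets with quadratic growth. For nearly linear bias we find the regret with no geometric assumption, and a maximum that is flat of order $p$ costs $\alpha(T)/p$ per direction. As an application, a data-driven bias brings RBMLE within a factor $d-1$ of the asymptotic lower bound in dimension $d$, and no rule for choosing the bias improves this factor.

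## 1. Introduction

A controller that always acts on its maximum likelihood estimate learns only what its own actions reveal. This is the closed-loop identifiability problem of Borkar and Varaiya (1979), and it can lock the controller into a suboptimal policy. Kumar and Becker (1982) overcame it by tilting the likelihood toward parameters with a large optimal reward. The strength $\alpha(t)$ of the tilt needs only to diverge and to be $o(t)$.

Liu et al. (2020) developed this method, RBMLE, for multi-armed bandits. For $N$ unit-variance Gaussian arms with minimum gap $\Delta$, they bound the expected regret by $2(N-1)\alpha(T)+O(1)$ when $\alpha(t)=C_\alpha\log t$ and $C_\alpha\ge256/\Delta$. Hung et al. (2021) extended RBMLE to linear bandits in dimension $d$, where their bound charges the bias $O(d\,\alpha(T)\log T)$. These upper bounds leave three questions open.

1. What exactly does the bias cost when actions share information, and which feature of the model sets the price?
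2. What information does RBMLE obtain at that price?
3. How small can the regret be if $\alpha(t)$ is chosen from the data? RBMLE is a form of optimism, and optimism over confidence sets can lose an unbounded factor in linear bandits (Lattimore and Szepesvári, 2017).

Our answers are as follows.

1. The regret is asymptotically $\alpha(T)/2$ for each direction that is unidentifiable in closed loop (Propositions 1 and 2). We call this the *equipartition law*, after the rule in statistical mechanics that gives every quadratic degree of freedom the same energy. Proposition 3 covers non-quadratic geometry.
2. The information matrix converges to that of an explicit minimum-volume ellipsoid. No policy with the same regret obtains an asymptotically larger determinant (Corollary 1).
3. A simple rule for $\alpha(t)$ is within a factor $d-1$ of the asymptotic lower bound, and is therefore optimal in the plane (Proposition 4). For independent arms its regret is $(2(N-1)/\Delta+o(1))\log T$, which is the best that any consistent rule achieves (Proposition 5).

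## 2. Problem Setup

In round $t$ the learner sees a nonempty compact set $\mathcal A_t\subset\mathbb R^d$, chooses $x_t\in\mathcal A_t$, and receives $Y_t=\langle x_t,\theta\rangle+\xi_t$. The sets are i.i.d. and uniformly bounded, and no proper subspace contains $\mathcal A_1$ almost surely. A fixed set $\mathcal A$ is a special case. The noises $\xi_t$ are i.i.d., have mean zero, and are independent of the sets. The model is *finite* if $\mathcal A_1$ takes finitely many values, each a finite set.

The gap of $x\in\mathcal A_t$ is $\Delta_t(x)=\max_{y\in\mathcal A_t}\langle y-x,\theta\rangle$. The regret is $R(T)=\sum_{t\le T}\Delta_t(x_t)$, and $\mathcal R(T)=\mathbb E R(T)$. For a fixed finite set we write $\Delta(x)$ for the gap and $\Delta$ for its smallest positive value. A policy is *consistent* if $\mathcal R(T)=o(T^\varepsilon)$ for all $\theta$ and all $\varepsilon>0$.

Let $\mathcal S$ be the smallest subspace that almost surely contains all optimal actions in $\mathcal A_1$. Optimal play cannot distinguish between the parameters in $\theta+\mathcal S^\perp$. The number of unidentifiable directions is therefore
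$$k=d-\dim\mathcal S .$$
Write $\bar x$ for the projection of $x$ onto $\mathcal S^\perp\cong\mathbb R^k$. Let $\Gamma$ be the smallest closed set that almost surely contains all pairs $(x,\Delta_1(x))$ with $x\in\mathcal A_1$.

**Definition 1.** The model has *quadratic growth* if there is a constant $C$ with $|\bar x|^2\le C\delta$ for all $(x,\delta)\in\Gamma$.

Every finite model has quadratic growth. Section 5 lists further examples.

**Definition 2.** A deterministic bias $\alpha(t)>0$ is *admissible* if $\alpha(t)$ is nondecreasing and tends to $\infty$, while $\alpha(t)/t$ is nonincreasing and tends to $0$.

Below, $C$ and $c$ denote positive constants that depend neither on time nor on the sample path. In almost sure statements, $O(\cdot)$ and $o(\cdot)$ may depend on the path.

## 3. The RBMLE Policy for Linear Bandits and its Index

### 3.1 The Index

RBMLE plays an action that is optimal for a maximizer $\eta$ of
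$$-\tfrac12|\eta|^2-\tfrac12\sum_{u<t}\big(Y_u-\langle x_u,\eta\rangle\big)^2+\alpha(t)\max_{x\in\mathcal A_t}\langle x,\eta\rangle .$$
Put
$$V_t=I+\sum_{u<t}x_ux_u^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{u<t}x_uY_u,\qquad \|x\|_t^2=x^\top V_t^{-1}x,\qquad a_t=\frac{\alpha(t)}2 .$$
Exchanging the two maximizations shows, as in Hung et al. (2021), that $x_t$ maximizes the index
$$\langle x,\hat\theta_t\rangle+a_t\|x\|_t^2 .\tag{1}$$
Ties may be broken by any non-anticipating rule. When $\mathcal A$ is the standard basis, (1) is the Gaussian index of Liu et al. (2020) with one fictitious zero reward per arm.

### 3.2 Properties of the Index

All proofs are in the appendices. Let $E_t=(\hat\theta_t-\theta)^\top V_t(\hat\theta_t-\theta)$.

**Lemma 1.** *For every $\varepsilon\in(0,1)$ and $y\in\mathcal A_t$,*
$$\Delta_t(x_t)+(1-\varepsilon)a_t\|y\|_t^2\le\Delta_t(y)+(1+\varepsilon)a_t\|x_t\|_t^2+\frac{E_t}{2\varepsilon a_t}.\tag{2}$$

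The information about the unidentifiable directions is $U_t=I+\sum_{u<t}\bar x_u\bar x_u^\top$, the $\mathcal S^\perp$-block of $V_t$. Put $\ell_t=\log\det U_t$ and $q_t(x)=\bar x^\top U_t^{-1}\bar x$, both zero if $k=0$. Then
$$q_t(x)=\max_{z\in\mathcal S^\perp}\{2\langle x,z\rangle-z^\top V_tz\}\le\|x\|_t^2,\qquad \ell_{t+1}-\ell_t=\log(1+q_t(x_t)).\tag{3}$$

Under quadratic growth, the set $\mathcal Z=\{\bar x/\sqrt\delta:(x,\delta)\in\Gamma,\ \delta>0\}$ is bounded and spans $\mathbb R^k$. Let $\{z:z^\top W^{-1}z\le1\}$ be the centered ellipsoid of least volume that contains $\mathcal Z$. We say that *the equipartition law holds* if
$$\frac{R(T)}{\alpha(T)}\to\frac k2\qquad\text{and}\qquad\frac{U_T}{\alpha(T)}\to\frac W2 .\tag{4}$$
The second statement is void when $k=0$. The next lemma derives both limits from two one-sided estimates.

**Lemma 2.** *Assume quadratic growth. Consider a sample path on which $a_t>0$ is nondecreasing, $a_t\to\infty$, and*
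$$a_t\sup_{z\in\mathcal Z}z^\top U_t^{-1}z\le1+o(1),\tag{A}$$
$$R(T)\le(1+o(1))\sum_{t\le T}a_t(\ell_{t+1}-\ell_t)+o(a_T).\tag{B}$$
*Then (4) holds on this path.*

Condition (A) says that no action offers information at a price below $a_t$. Condition (B) says that the learner does not pay more than this price overall.

**Corollary 1.** *Assume quadratic growth, $k\ge1$ and (4). Let another policy have regret $R'(T)\le(1+o(1))R(T)$ and information matrix $U'_T$. Then*
$$\det U'_T\le(1+o(1))\det U_T,\qquad U'_T\preceq(k+o(1))\,U_T .$$

## 4. Regret Analysis of RBMLE

### 4.1 The Exact Relation Between $\alpha(t)$ and Regret

#### 4.1.1 Finite Models

**Proposition 1.** *In every finite model and for every admissible bias, the equipartition law holds almost surely.*

The noise needs only a first moment, and the bias may grow arbitrarily slowly. With enough bias the law also holds in expectation.

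**Corollary 2.** *Let $\mathcal A$ be fixed and finite, and let the noise be standard Gaussian. If $\alpha$ is admissible and $\liminf\alpha(t)/\log t>1/\Delta$, then $\mathcal R(T)/\alpha(T)\to k/2$.*

For independent arms, this lowers the threshold $256/\Delta$ of Liu et al. to $1/\Delta$. It also replaces their coefficient $2(N-1)$ by the exact asymptotic value $(N-1)/2$.

#### 4.1.2 Curved and Random Action Sets

**Proposition 2.** *Assume quadratic growth and sub-Gaussian noise. Let $\alpha(t)=At^s$ with $A>0$ and $1/2<s<1$. Then the equipartition law holds almost surely.*

**Remark 1.** Here gaps can be arbitrarily small. The bonus in the identifiable directions has order $\alpha(t)/t$, which is the order of the whole regret per round. The main work is to show that these directions nevertheless cost $o(\alpha(T))$. A lower limit on $s$ is to be expected, since on the sphere every policy has Bayes regret of order at least $\sqrt T$ (Rusmevichientong and Tsitsiklis, 2010).

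#### 4.1.3 Beyond Quadratic Growth

For $\gamma>0$ and $B\succeq0$, define
$$h_\gamma(B)=\mathbb E\max_{x\in\mathcal A_1}\big\{x^\top Bx-\Delta_1(x)/\gamma\big\}.$$
Let $B_\gamma$ be the unique minimizer of $h_\gamma(B)-\log\det B$ over $B\succ0$. The *effective dimension* is
$$k(\gamma)=d-h_\gamma(B_\gamma)\in[0,d].$$

**Proposition 3.** *Let the noise be sub-Gaussian, let $\alpha$ be admissible, and suppose that $\gamma_t=\alpha(t)/(2t)$ satisfies $\gamma_{2t}/\gamma_t\to1$. Then in every model, almost surely,*
$$R(T)=\tfrac12\big(k(\gamma_T)+o(1)\big)\,\alpha(T).$$

**Corollary 3.** *Let $d\ge2$, $p>2$, $\theta=(1,0,\dots,0)$ and $\mathcal A=\{(1-|u|^p,u):u\in\mathbb R^{d-1},\ |u|\le1\}$. Under the conditions of Proposition 3, $R(T)/\alpha(T)\to(d-1)/p$ almost surely.*

Thus the coefficient $k/2$ can fail without quadratic growth.

### 4.2 RBMLE with a Data-Driven Bias

In this subsection $d\ge2$, the set $\mathcal A$ is fixed and finite, $0\notin\mathcal A$, and the noise is standard Gaussian. Suppose that the optimal action $x^*$ is unique. Lattimore and Szepesvári (2017, Corollary 2) show that every consistent policy has $\limsup\mathcal R(T)/\log T\ge c^*$, where
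$$c^*=\inf\Big\{\sum_xw_x\Delta(x):\ w\ge0,\ \ y^\top\Big(\sum_xw_xxx^\top\Big)^{-1}y\le\frac{\Delta(y)^2}2\ \text{ for all }y\ne x^*\Big\}.$$

Let $\beta_t=2\log t+(\log t)^{2/3}$. Call round $t$ *settled* if some $\hat x\in\mathcal A$ satisfies
$$\langle\hat x-y,\hat\theta_t\rangle>\sqrt{\beta_t}\,\|\hat x-y\|_t\quad\text{for all }y\in\mathcal A\setminus\{\hat x\}.$$
The following rule raises the bias when the best action is in doubt and the current bias no longer produces exploration.

> **Algorithm 1: RBMLE with a Data-Driven Bias**
>
> Set $a_1=1$. In round $t=1,2,\dots$:
>
> 1. Play a maximizer $x_t$ of (1).
> 2. If the round is not settled, $a_t\|x_t\|_t\le1$ and $a_t\le\beta_t^2$, set $a_{t+1}=a_t+1$. Otherwise set $a_{t+1}=a_t$.

**Proposition 4.** *Algorithm 1 is consistent. If the optimal action is unique, then*
$$\lim_{T\to\infty}\frac{\mathcal R(T)}{\log T}=2(d-1)\kappa\le(d-1)\,c^*,\qquad\text{where }\ \kappa=\max_{y\ne x^*}\frac{\bar y^\top W^{-1}\bar y}{\Delta(y)^2}.$$
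*In particular, Algorithm 1 is asymptotically optimal when $d=2$.*

**Proposition 5.** *Consider $N$ independent unit-variance Gaussian arms, exactly one of which is optimal. Let $\alpha(t)\ge0$ be chosen from the history by any rule, possibly randomized and non-monotone. If the resulting RBMLE policy is consistent, then*
$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{\log T}\ge\frac{2(N-1)}{\Delta}.$$

**Remark 2.** For independent arms with gaps $\Delta=\Delta_2\le\dots\le\Delta_N$, we have $W=\mathrm{diag}(1/\Delta_i)$ and $\kappa=1/\Delta$. Algorithm 1 therefore attains the bound of Proposition 5. The adaptive scheme of Liu et al. has the guarantee $1024(N+2)\sum_i\Delta_i/\Delta^2$.

Here $c^*=\sum_{i\ge2}2/\Delta_i$. Hence the index (1) can reach the Lai–Robbins bound exactly when all gaps are equal. Letting $\Delta_2/\Delta_3\to0$ shows that no bias rule improves the factor $d-1$.

## 5. Worked Examples

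Each model in Table 1 has quadratic growth, so Proposition 2 applies. Proposition 1 also applies to the finite ones.

**Table 1.** The limit of $R(T)/\alpha(T)$.

| Model | Limit |
|---|---|
| $N$ independent arms, $j$ of them optimal | $(N-j)/2$ |
| Finite set, polytope or ellipsoid in $\mathbb R^d$, with a unique nonzero optimal action | $(d-1)/2$ |
| Polynomial response of degree $r$ on $[-1,1]^n$, with a unique maximum that is interior and nondegenerate | $\big(\binom{n+r}{r}-1\big)/2$ |
| One parameter in $\mathbb R^n$ per arm, and bounded contexts with a density; $j$ arms have gaps bounded away from zero, and each other arm is optimal with positive probability | $jn/2$ |

The example of Lattimore and Szepesvári (2017) shows how RBMLE differs from upper confidence bounds. Let $\theta=(1,0)$ and $\mathcal A=\{(1,0),(0,1),(1-\varepsilon,b\varepsilon)\}$, with $b>1$ and $b^2\varepsilon<1$. For large $b$, confidence-set optimism abandons the informative action $(0,1)$ too early and has regret $\Omega(\varepsilon^{-1}\log T)$.

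For RBMLE we have $\mathcal Z=\{1,b\sqrt\varepsilon\}$, $W=1$ and $\kappa=b^2$. Algorithm 1 has regret $(2b^2+o(1))\log T$, whose coefficient does not depend on the minimum gap $\varepsilon$.

## 6. Related Work

The closest result is due to Cowan and Katehakis (2020). For independent arms with a unique optimum, they add $g(t)/N_i(t)$ to each sample mean and prove that the regret is almost surely asymptotic to $(N-1)g(T)$. This is essentially the first row of Table 1. In that setting each arm can be analyzed separately. With shared parameters, the numbers of pulls of individual actions need not be determined by the model, and our results show that the coefficient counts dimensions instead of arms.

In experimental design, Pronzato (2000) studied the rule (1) and gave conditions for strong consistency and for $o(T)$ regret. Pronzato (2010) studied cost-penalized D-optimal designs and their sequential construction. The problem defining $B_\gamma$ is the dual of such a design problem, and the bound $k(\gamma)\le d$ is familiar there. Our log-determinant arguments descend from Kiefer and Wolfowitz (1960) and Wynn (1970); see Todd (2016) for the link to minimum-volume ellipsoids. What is new here is the exact regret when $\alpha(t)/t\to0$, so that the limiting design may be singular.

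For linear bandits, Hung et al. (2021) prove an $O(d\sqrt T\log T)$ bound for RBMLE. Lemma 1 completes a square, as do their analysis and the quasi-optimism argument of Lee and Oh (2025). Bonuses inversely proportional to the number of pulls have also been used to control regret tails (Simchi-Levi et al., 2023; Lee and Oh, 2026). A recent preprint (arXiv:2612.09742) takes quasi-optimism to linear contextual bandits. We know of no earlier exact regret asymptotics for (1) beyond independent arms.

The constant $c^*$ goes back to Graves and Lai (1997). It is attained in every dimension by algorithms built around its defining program, such as those of Lattimore and Szepesvári (2017) and Kirschner et al. (2021). The test in Algorithm 1 is the likelihood ratio test used in that literature. Propositions 4 and 5 determine how close one can come by tuning only the scalar $\alpha(t)$.

## 7. Concluding Remarks

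RBMLE was introduced to overcome closed-loop non-identifiability. In linear bandits with quadratic growth, its regret counts the dimensions of that obstruction, at $\alpha(T)/2$ each.

The results are asymptotic and concern the Gaussian index. They do not cover curved action sets at the critical rate $\alpha(t)\asymp\sqrt t$, or flat maxima under a polynomial bias. It would be interesting to know what replaces $k$ in Markov decision processes, where the observations carry more information than the reward alone.

## Appendix

For $Q\succ0$ with eigenvalues $\lambda_i$, write $D(Q)=\sum_i(\lambda_i-1-\log\lambda_i)$. Then $D(Q)\ge0$, and $D(Q_T)\to0$ implies $Q_T\to I$.

Let $N_x(t)$ count the pulls of the vector $x$ before round $t$. Since $V_t\succeq N_x(t)xx^\top$, we have $\|x\|_t^2\le1/N_x(t)$. We will often verify the condition
$$\limsup_{t\to\infty}a_t\|y\|_t^2\le\delta\quad\text{for every }(y,\delta)\in\Gamma.\tag{C}$$

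### A. Proofs of Lemmas 1 and 2 and Corollary 1

**Proof of Lemma 1.** For every $x$,
$$|\langle x,\hat\theta_t-\theta\rangle|\le\sqrt{E_t}\,\|x\|_t\le\varepsilon a_t\|x\|_t^2+\frac{E_t}{4\varepsilon a_t}.$$
Apply this to $x_t$ and $y$, and use that the index of $x_t$ is at least that of $y$. ∎

**Proof of Lemma 2.** If $k=0$, then (B) is the claim. Let $k\ge1$ and $Q_T=W^{-1/2}U_{T+1}W^{-1/2}/a_T$. Since $\bar x^\top W^{-1}\bar x\le\delta$ on $\Gamma$, every policy satisfies
$$\operatorname{tr}(W^{-1}U_{T+1})\le\operatorname{tr}W^{-1}+R(T).\tag{5}$$

By (A) and the minimality of $W$, we have $\ell_t\ge k\log a_t+\log\det W-o(1)$. With $a_0=0$, we also have
$$\sum_{t\le T}(a_t-a_{t-1})\log a_t\ge\int_0^{a_T}\log a\,da=a_T\log a_T-a_T.$$
Summation by parts therefore gives
$$0\le\sum_{t\le T}a_t(\ell_{t+1}-\ell_t)=\sum_{t\le T}(a_t-a_{t-1})(\ell_{T+1}-\ell_t)\le a_T\big(k+\log\det Q_T+o(1)\big).$$
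Combining this with (5) and (B),
$$\operatorname{tr}Q_T-o(1)\le\frac{R(T)}{a_T}\le(1+o(1))\big(k+\log\det Q_T\big)+o(1).$$

Because $\log\det Q_T\le k\log(\operatorname{tr}Q_T/k)$, the trace is bounded. The display then shows that $\log\det Q_T$ is bounded and that $D(Q_T)\to0$. Hence $Q_T\to I$ and $R(T)/a_T\to k$. Finally, $U_{T+1}-U_T$ is bounded, so $U_T/a_T\to W$. ∎

**Proof of Corollary 1.** By (5), the matrix $W^{-1/2}U'_TW^{-1/2}/a_T$ has trace at most $k+o(1)$. Its largest eigenvalue is thus at most $k+o(1)$, and its determinant is at most $1+o(1)$. Now use $U_T/a_T\to W$. ∎

### B. Proof of Proposition 1

**Proof Sketch:** Lemma 3 reduces the law to (C). To prove (C), we find a recent round in which the chosen action had a negligible bonus.

**Lemma 3.** *In a finite model, let $a_t>0$ be nondecreasing and possibly data-dependent. Almost surely:*

*(i) $\hat\theta_t$ is bounded;*

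*(ii) if $a_t\to\infty$, then $\hat\theta_t\to\theta$;*

*(iii) if $a_t\to\infty$ and (C) holds, then (4) holds.*

*Proof.* (i) Let $\bar\xi_x(t)$ be the average noise over the pulls of $x$ before round $t$, or zero if there are none. By the strong law it is bounded, and it tends to zero if $N_x(t)\to\infty$. We have
$$\hat\theta_t-\theta=\sum_x\bar\xi_x(t)\,N_x(t)V_t^{-1}x-V_t^{-1}\theta.\tag{6}$$
The vector $N_x(t)V_t^{-1}x$ minimizes $|z|^2+\sum_yN_y(t)(\langle y,z\rangle-\mathbf 1\{y=x\})^2$.

A weighted least squares solution of a system of full column rank lies in the convex hull of the solutions of its nonsingular square subsystems (Ben-Tal and Teboulle, 1990). Here these solutions belong to a finite set that does not depend on the counts. So $|N_x(t)V_t^{-1}x|\le C$, and (6) is bounded.

(ii) There are finitely many actions, so $N_{x_t}(t)\to\infty$ and $\|x_t\|_t\to0$. Comparing indices gives
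$$\max_{y\in\mathcal A_t}\|y\|_t^2\le\|x_t\|_t^2+O(1/a_t)\to0.$$
Every action is offered infinitely often, and $\|y\|_t$ is nonincreasing in $t$. Hence $V_t^{-1}\to0$. Each term of (6) now tends to zero, whether or not $N_x(t)$ is bounded.

(iii) Condition (A) follows from (C) and (3), since $\mathcal Z$ is finite. Comparing $x_t$ with an optimal action and using (ii) gives
$$\Delta_t(x_t)\le a_t\|x_t\|_t^2+o(1).\tag{7}$$
Positive gaps are bounded away from zero. A suboptimal round therefore has $N_{x_t}(t)=O(a_t)$, and there are $O(a_t)$ such rounds before $t$.

By (C), the matrix $a_tV_t^{-1}$ is bounded, and $a_t\|y\|_t^2\to0$ for all $y\in\mathcal S$. Fix an action $x$, put $z=a_tV_t^{-1}x$, and let $z'$ be the projection of $z$ onto $\mathcal S^\perp$. Then $z$ is bounded, and $z-z'\to0$ by Cauchy–Schwarz. Optimal rounds contribute nothing to $z'^\top V_tz'$, and there are $O(a_t)$ other rounds. Thus $z^\top V_tz\ge z'^\top V_tz'-o(a_t)$. By (3),
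$$a_t\|x\|_t^2=2\langle x,z\rangle-\frac{z^\top V_tz}{a_t}\le2\langle x,z'\rangle-\frac{z'^\top V_tz'}{a_t}+o(1)\le a_tq_t(x)+o(1).\tag{8}$$

Since $q_t(x_t)\to0$ and positive gaps are bounded below, (7) and (8) give $\Delta_t(x_t)\le(1+o(1))a_t(\ell_{t+1}-\ell_t)$ for large $t$. Summing proves (B), and Lemma 2 applies. ∎

**Proof of Proposition 1.** Fix $\varepsilon\in(0,1)$ and a set $\mathcal A$ that is offered with positive probability. For large $t$, it is offered in at least $ct$ rounds of $[(1-\varepsilon)t,t]$. Some action is chosen in at least $ct/|\mathcal A|$ of these rounds. Let $u$ be the last of them. Then $a_u\|x_u\|_u^2=O(a_t/t)\to0$.

Comparing indices in round $u$ and using Lemma 3(ii), every $y\in\mathcal A$ satisfies $a_u\|y\|_u^2\le\Delta_u(y)+o(1)$. Admissibility gives $a_u\ge(1-\varepsilon)a_t$, and $\|y\|_t\le\|y\|_u$. Letting $\varepsilon\downarrow0$ proves (C), and Lemma 3(iii) applies. ∎

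### C. Proof of Corollary 2

Call round $t$ *good* if $E_t\le\beta_t$. Let $M$ be the total number of rounds that are not good, and let $\bar E_T=\max_{t\le T}E_t$.

**Lemma 4.** *For a fixed finite $\mathcal A$ and standard Gaussian noise, every policy has $\mathbb EM<\infty$ and $\mathbb E\bar E_T^2=O((\log\log T)^2)$.*

*Proof.* Give each action its own independent noise sequence, with partial sums $\sigma_{x,n}$. Put $Z_T=\sum_x\max_{n\le T}\sigma_{x,n}^2/n$. By (6) and Cauchy–Schwarz, $\sqrt{\bar E_T}\le|\theta|+\sqrt{Z_T}$.

Doob's inequality gives $\mathbb P(\max_{n\le m}\sigma_{x,n}^2\ge2mv)\le2e^{-v}$. For $\varepsilon\le1/4$ we have $(1-2\varepsilon)(1+\varepsilon)\le1-\varepsilon$, so integration yields
$$\mathbb E\max_{m/(1+\varepsilon)<n\le m}\exp\Big((1-2\varepsilon)\frac{\sigma_{x,n}^2}{2n}\Big)\le\frac2\varepsilon .$$
For $T\ge3$, at most $3\varepsilon^{-1}\log T$ such blocks cover $[1,T]$. By independence and Markov's inequality,
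$$\mathbb P(Z_T\ge v)\le(6\varepsilon^{-2}\log T)^{|\mathcal A|}\,e^{-(1-2\varepsilon)v/2}.$$

Taking $\varepsilon=1/4$ proves the second claim. Taking $\varepsilon=1/\log t$ and $v=(\sqrt{\beta_t}-|\theta|)^2$ gives, for large $t$,
$$\mathbb P(E_t>\beta_t)\le t^{-1}\exp\big(-\tfrac14(\log t)^{2/3}\big).$$
This is summable, which proves the first claim. ∎

**Proof of Corollary 2.** For some $\eta>0$ and all large $t$, we have $\beta_t/(4a_t)\le(1-\eta)\Delta$. In a good round, the index of an optimal action is at least its mean minus $\beta_t/(4a_t)$. A late good round with suboptimal $x_t$ therefore satisfies
$$\eta\Delta\le\sqrt{\beta_t}\,\|x_t\|_t+a_t\|x_t\|_t^2\le2\sqrt{\Delta\,a_t\|x_t\|_t^2}+a_t\|x_t\|_t^2 .$$
This forces $N_{x_t}(t)\le Ca_t$. Hence $R(T)\le C(a_T+M)$. The claim follows from Proposition 1 by dominated convergence. ∎

### D. Proof of Proposition 2

**Proof Sketch:** Lemma 5 bounds the regret by the increments of $L_t=\log\det V_t$, less the bonus of an optimal action. We split $L_t$ into $\ell_t$ and a part belonging to $\mathcal S$. The subtracted bonus cancels the second part.

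Write $\gamma_t=a_t/t$. We use the martingale strong law (Hall and Heyde, 1980, Theorem 2.18). If $\zeta_t$ are martingale differences, $b_t\uparrow\infty$, and $\sum_tb_t^{-2}\mathbb E[\zeta_t^2\mid\text{past}]<\infty$ almost surely, then $\sum_{t\le T}\zeta_t=o(b_T)$ almost surely.

**Lemma 5.** *Let the noise be sub-Gaussian, and let $\alpha$ be admissible with $a_t^2/(t\log t)\to\infty$. Almost surely:*

*(i) $\|V_t^{-1}\|=O(1/a_t+t^{-1}\log t)$. If also $a_t\log t=o(t)$, then (C) holds and $R(t)=o(t)$.*

*(ii) Fix $\varepsilon\in(0,1)$ and put $\rho=(1-\varepsilon)/(1+2\varepsilon)$. There are martingale differences $\zeta_t$ with $|\zeta_t|\le Ct\|V_t^{-1}\|$ such that*
$$\frac{\Delta_t(x_t)}{(1+2\varepsilon)\gamma_t}+h_{\gamma_t}(\rho tV_t^{-1})\le t(L_{t+1}-L_t)+\zeta_t+o(1).\tag{9}$$

*Proof.* We have $L_{t+1}-L_t=\log(1+\|x_t\|_t^2)$ and $L_t=O(\log t)$. The actions are bounded, so $\sum_{u\le t}\|x_u\|_u^2=O(\log t)$.

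For $\sigma$-sub-Gaussian noise, Abbasi-Yadkori et al. (2011, Theorem 2) show that with probability at least $1-\delta$,
$$\sqrt{E_t}\le|\theta|+\sigma\sqrt{L_t+2\log(1/\delta)}\quad\text{for all }t.$$
Thus almost surely $E_t=O(\log t)$, and so $E_t/a_t=o(\gamma_t)$.

(i) Fix a rational $\varepsilon\in(0,1)$ and a set $\mathcal O$ that meets $\Gamma$ and belongs to a countable base of open sets. For large $t$, at least $ct$ rounds of $[(1-\varepsilon)t,t]$ offer a pair in $\mathcal O$. One of these rounds, $u$, has $\|x_u\|_u^2=O(t^{-1}\log t)$. Applying (2) in that round produces $(y',\delta')\in\mathcal O$ with
$$(1-\varepsilon)^2a_t\|y'\|_t^2\le\delta'+O(a_tt^{-1}\log t).\tag{10}$$

Apply (10) to small neighborhoods of $d$ pairs in $\Gamma$ whose actions are linearly independent. The resulting vectors $y'$ form uniformly well-conditioned bases, which gives the bound on $\|V_t^{-1}\|$.

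Now suppose $a_t\log t=o(t)$. Then $a_tV_t^{-1}$ is bounded, so the functions $y\mapsto\sqrt{a_t}\|y\|_t$ are uniformly Lipschitz. Shrinking $\mathcal O$ to a point of $\Gamma$ and letting $\varepsilon\downarrow0$ in (10) proves (C). Summing (2) with $y$ optimal gives $R(t)=O(a_t\log t)=o(t)$.

(ii) By (i), $\|x_t\|_t\to0$. So $(1+\varepsilon)\|x_t\|_t^2\le(1+2\varepsilon)(L_{t+1}-L_t)$ for large $t$. Dividing (2) by $(1+2\varepsilon)\gamma_t$ gives
$$\frac{\Delta_t(x_t)}{(1+2\varepsilon)\gamma_t}+\max_{y\in\mathcal A_t}\Big\{\rho t\|y\|_t^2-\frac{\Delta_t(y)}{\gamma_t}\Big\}\le t(L_{t+1}-L_t)+o(1).$$
The maximum lies in $[0,Ct\|V_t^{-1}\|]$. Given the first $t-1$ rounds, its mean is $h_{\gamma_t}(\rho tV_t^{-1})$. Let $\zeta_t$ be this mean minus the maximum. ∎

**Proof of Proposition 2.** By (C) and (3), $\limsup a_tz^\top U_t^{-1}z\le1$ for each $z\in\mathcal Z$. Both $\mathcal Z$ and $a_tU_t^{-1}$ are bounded, so a finite net makes this uniform in $z$. This proves (A). We prove (B) in three steps. Put $m=\dim\mathcal S$. If $m=0$, take $g_t=0$ below and go directly to Step 3.

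*Step 1: a benchmark on $\mathcal S$.* For a positive semidefinite form $B$ on $\mathcal S$, let $h_0(B)$ be the expected maximum of $x^\top Bx$ over the optimal actions in $\mathcal A_1$. Minimality of $\mathcal S$ and compactness of its unit sphere give $h_0(B)\ge c\|B\|$. Hence $h_0(B)-\log\det B$ has a minimizer $B_0\succ0$. Homogeneity of $h_0$ gives $h_0(B_0)=m$. Therefore
$$h_0(B)\ge m+\log\det B-\log\det B_0\quad\text{for all }B\succ0\text{ on }\mathcal S.\tag{11}$$

Let $G_t$ be the $\mathcal S$-block of $V_t^{-1}$, and put $g_t=\log\det(tG_t)-\log\det B_0$. The Schur complement formula gives $\det G_t=\det U_t/\det V_t$. Consequently
$$L_{t+1}-L_t\le\ell_{t+1}-\ell_t+\frac mt+g_t-g_{t+1}.\tag{12}$$

*Step 2: $\liminf g_t\ge0$.* Extend $B_0$ by zero on $\mathcal S^\perp$. For each fixed $\gamma>0$, the strong law gives
$$\frac{\operatorname{tr}(B_0V_t)}t\le h_\gamma(B_0)+\frac{R(t)}{\gamma t}+o(1).$$
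Here $R(t)=o(t)$. Also $h_\gamma(B_0)\to h_0(B_0)=m$ as $\gamma\downarrow0$, by compactness of $\mathcal A_1$ and bounded convergence. So $\limsup\operatorname{tr}(B_0V_t)/t\le m$.

Let $V_t^{\mathcal S}$ be the $\mathcal S$-block of $V_t$. By the AM–GM inequality, $\log\det(B_0V_t^{\mathcal S}/t)\le o(1)$, with the determinant taken on $\mathcal S$. Since $G_t\succeq(V_t^{\mathcal S})^{-1}$, the claim follows.

*Step 3: cancellation.* Restricting the maximum in $h_{\gamma_t}$ to optimal actions and using (11) gives
$$h_{\gamma_t}(\rho tV_t^{-1})\ge m+m\log\rho+g_t.$$
Insert this and (12) into (9), and multiply by $\gamma_t$. With $v_t=(t-1)g_t$, we obtain
$$\frac{\Delta_t(x_t)}{1+2\varepsilon}\le a_t(\ell_{t+1}-\ell_t)+\gamma_t(v_t-v_{t+1})+\gamma_t\big(m\log(1/\rho)+\zeta_t+o(1)\big).$$

We sum over $t\le T$, noting that $\sum_{t\le T}\gamma_t\le a_T/s$. The term $|\gamma_t\zeta_t|$ is at most $Ca_t\|V_t^{-1}\|$, which is predictable and bounded. As $\sum_ta_t^{-2}<\infty$, the martingale strong law gives $\sum_{t\le T}\gamma_t\zeta_t=o(a_T)$. Finally, $v_1=0$, so
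$$\sum_{t\le T}\gamma_t(v_t-v_{t+1})=-\gamma_Tv_{T+1}-\sum_{t=2}^T(\gamma_{t-1}-\gamma_t)v_t\le o(a_T).$$
The inequality uses $v_t\ge-o(t)$, the monotonicity of $\gamma_t$, and $\sum_{t=2}^Tt(\gamma_{t-1}-\gamma_t)=O(a_T)$.

As $\varepsilon\downarrow0$ we have $\rho\to1$, which proves (B). Lemma 2 completes the proof. ∎

### E. Proofs of Proposition 3 and Corollary 3

**Proof Sketch:** We bound $\Lambda_t=\log\det(V_t/t)$ from above for every policy and from below for RBMLE. The two bounds meet, which determines both $V_t$ and the regret.

**Proof of Proposition 3.** The function $h_\gamma$ is convex and nonnegative, and $h_\gamma(0)=0$. The spanning assumption gives $h_\gamma(B)\ge c\|B\|-C/\gamma$. So $B_\gamma$ exists and is unique. Comparing $B_\gamma$ with $\lambda B_\gamma$ as $\lambda\uparrow1$ gives $h_\gamma(B_\gamma)\le d$. Hence $\|B_\gamma\|=O(1/\gamma)$ as $\gamma\to0$.

Put $F(\gamma)=h_\gamma(B_\gamma)-\log\det B_\gamma-d$. This function is nondecreasing, because $h_\gamma$ is nondecreasing in $\gamma$. Testing the matrix $B_\gamma/16$ shows that $F(16\gamma)\le F(\gamma)+d\log16$. The hypothesis on the bias gives $\gamma_t=t^{-o(1)}$, so Lemma 5 applies.

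*Upper bound.* Let $\gamma\in\{\gamma_T,16\gamma_T\}$ and $Q=B_\gamma^{1/2}V_{T+1}B_\gamma^{1/2}/(T+1)$. Then
$$\operatorname{tr}(B_\gamma V_{T+1})-\frac{R(T)}\gamma\le\operatorname{tr}B_\gamma+\sum_{t\le T}\max_{x\in\mathcal A_t}\Big\{x^\top B_\gamma x-\frac{\Delta_t(x)}\gamma\Big\}.$$
For each $T$, the summands are i.i.d. and bounded by $T^{o(1)}$. By Hoeffding's inequality and the Borel–Cantelli lemma, the right side is almost surely $Th_\gamma(B_\gamma)+o(T)$. Since $\log\det Q=\log\det B_\gamma+\Lambda_{T+1}$,
$$0\le D(Q)\le F(\gamma)+\frac{R(T)}{\gamma T}-\Lambda_{T+1}+o(1).\tag{13}$$

*Lower bound.* In (9), use
$$h_{\gamma_t}(\rho tV_t^{-1})\ge F(\gamma_t)+d+d\log\rho-\Lambda_t,\qquad t(L_{t+1}-L_t)\le t(\Lambda_{t+1}-\Lambda_t)+d.$$
The resulting terms $t\Lambda_{t+1}-(t-1)\Lambda_t$ telescope. Since $t\|V_t^{-1}\|\le t^{o(1)}$, the martingale strong law gives $\sum_{t\le T}\zeta_t=o(T)$. Using $F(\gamma_t)\ge F(\gamma_T)$, we obtain
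$$\frac1{(1+2\varepsilon)T}\sum_{t\le T}\frac{\Delta_t(x_t)}{\gamma_t}+F(\gamma_T)\le\Lambda_{T+1}+d\log(1/\rho)+o(1).\tag{14}$$

*The regret is $O(a_T)$.* Combine (14) for $\varepsilon=1/4$ with (13) for $\gamma=16\gamma_T$. For large even $T$,
$$\frac{R(T)-R(T/2)}{2a_T}\le\frac{R(T)}{16a_T}+O(1).$$
Thus $R(T)\le\frac87R(T/2)+O(a_T)$. Since $a_T/a_{T/2}\to2$, iterating along powers of two and using monotonicity gives $R(T)=O(a_T)$.

*Conclusion.* Put $K=\sup_TR(T)/a_T$, and discard the rounds $t\le\varepsilon T$ from the sum in (14). On the remaining rounds $\gamma_t/\gamma_T\to1$ uniformly. Hence
$$\frac1T\sum_{t\le T}\frac{\Delta_t(x_t)}{\gamma_t}\ge\frac{R(T)}{a_T}-K\varepsilon-o(1).$$
Letting $\varepsilon\downarrow0$ in (14) now gives
$$\limsup_{T\to\infty}\Big[F(\gamma_T)+\frac{R(T)}{a_T}-\Lambda_{T+1}\Big]\le0.$$
By (13) with $\gamma=\gamma_T$, the bracket tends to zero and $Q\to I$. Therefore $\Lambda_{T+1}=-\log\det B_{\gamma_T}+o(1)$. Substituting this into the bracket gives $R(T)/a_T=k(\gamma_T)+o(1)$. ∎

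**Proof of Corollary 3.** By uniqueness and orthogonal symmetry in $u$, the matrix $B_\gamma$ has the form $B=\mathrm{diag}(b,\nu\gamma^{-2/p}I_{d-1})$. For such matrices, the substitution $|u|=\gamma^{1/p}\tau$ gives
$$h_\gamma(B)=\max_{0\le\tau\le\gamma^{-1/p}}\big\{b(1-\gamma\tau^p)^2+\nu\tau^2-\tau^p\big\}.$$
For $\gamma\le1$, the bound $h_\gamma(B_\gamma)\le d$ forces $b\le d$ and $\nu\le d+1$ at the minimizer.

As $\gamma\to0$, the maximum converges to $b+c_p\nu^{p/(p-2)}$ for a constant $c_p>0$, uniformly on bounded sets of $(b,\nu)$. The minimizers therefore converge to the unique minimizer of
$$b+c_p\nu^{p/(p-2)}-\log b-(d-1)\log\nu .$$
At that point $b=1$ and $c_p\nu^{p/(p-2)}=(d-1)(p-2)/p$. Hence $k(\gamma)\to2(d-1)/p$. ∎

### F. Proof of Proposition 4

**Proof Sketch:** A pathwise bound gives consistency and uniform integrability. Lemma 3 gives the equipartition law, which in turn locates the bias at which rounds become settled.

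We use $M$ and $\bar E_T$ from Appendix C.

*Step 1: a pathwise bound.* Let $\theta$ be any parameter for which some action is suboptimal. In a good settled round, every $y\ne\hat x$ satisfies
$$0<\langle\hat x-y,\theta\rangle<2\langle\hat x-y,\hat\theta_t\rangle.$$
So $\hat x$ is optimal, and comparing indices gives $\Delta(x_t)\le2a_t\|x_t\|_t^2$.

Consider a good round $t\le T$ in which $\beta_t\ge2/\Delta$ and $x_t$ is suboptimal.

- Suppose the round is settled or $a_t\ge2E_t/\Delta$. The preceding bound, or (2) with $\varepsilon=1/2$, gives $\Delta\le3a_t\|x_t\|_t^2$. Thus $N_{x_t}(t)\le3a_T/\Delta$.
- Otherwise the round is unsettled and $a_t<2E_t/\Delta\le\beta_t^2$. The bias is raised in at most $2\bar E_T/\Delta$ such rounds. In the others $a_t\|x_t\|_t>1$, so $N_{x_t}(t)<a_t^2\le4\bar E_T^2/\Delta^2$.

It follows that
$$R(T)\le C(a_T+\bar E_T^2+M).\tag{15}$$
Since $a_T\le\beta_T^2+1$, Lemma 4 gives $\mathcal R(T)=O(\log^2T)$. This proves consistency.

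From now on let $x^*$ be unique, so that $k=d-1$. Suppose the bias is raised in a round $t\le T$ with $a_t\ge\bar E_T$. Then $a_t\|x_t\|_t^2\le1$, and (2) gives $\|y\|_t^2\le C/a_t$ for all $y\in\mathcal A$. If $a_t$ exceeded a large constant multiple of $\beta_T+\bar E_T$, the round would be settled with $\hat x=x^*$, and no raise would occur. Hence
$$a_T\le C(1+\beta_T+\bar E_T).\tag{16}$$
By (15), (16) and Lemma 4, $R(T)/\log T$ is bounded by a constant plus a term that tends to zero in $L^1$. It therefore suffices to find its almost sure limit. Since $M<\infty$, (16) also gives $a_T=O(\log T)$ almost surely.

*Step 2: the equipartition law holds.* Suppose that $a_t$ stays bounded. Eventually $a_t\|x_t\|_t\le1$ and $a_t\le\beta_t^2$, yet no raise occurs. All late rounds are then settled and good. By Step 1 there are finitely many suboptimal rounds, so $U_t$ is bounded.

Choose $y\in\mathcal A$ with $\bar y\ne0$. By (3), $\|x^*-y\|_t^2\ge q_t(y)$ stays bounded away from zero. Being settled then forces $|\hat\theta_t|\to\infty$, contrary to Lemma 3(i). So $a_t\to\infty$, and hence $\hat\theta_t\to\theta$.

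Let $u<t$ be the last round with a raise. Then $a_t=a_u+1$, and comparing indices in round $u$ gives
$$a_u\|y\|_u^2\le\langle x_u-y,\hat\theta_u\rangle+1/a_u\le\Delta(y)+o(1)\quad\text{for all }y\in\mathcal A.$$
This proves (C), so (4) holds by Lemma 3(iii).

*Step 3: the size of the bias.* By (C), (3), (4) and (8), we have $a_t\|x^*-y\|_t^2\to\bar y^\top W^{-1}\bar y$. A late round is therefore settled exactly when $a_t/\beta_t>\kappa_t$, where
$$\kappa_t=\max_{y\ne x^*}\frac{a_t\|x^*-y\|_t^2}{\langle x^*-y,\hat\theta_t\rangle^2}\to\kappa .$$
Raises occur only in unsettled rounds, so $\limsup a_t/\beta_t\le\kappa$.

Each late unsettled round $u$ either raises the bias or has $N_{x_u}(u)<a_u^2$. There are thus $O(\log^2t)$ unsettled rounds before $t$, and some round in $[t/2,t]$ is settled. This gives $\liminf a_t/\beta_t\ge\kappa$. Therefore $R(T)/\log T\to2(d-1)\kappa$ almost surely.

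*Step 4: comparison with $c^*$.* Let $w$ be feasible for $c^*$, with cost $v$. Put $H=\sum_xw_xxx^\top$, and let $\bar H$ be its $\mathcal S^\perp$-block. Then $\operatorname{tr}(W^{-1}\bar H)\le v$, so $\bar H\preceq vW$. For $y\ne x^*$,
$$\bar y^\top W^{-1}\bar y\le v\,\bar y^\top\bar H^{-1}\bar y\le v\,y^\top H^{-1}y\le v\,\Delta(y)^2/2 .$$
Hence $2\kappa\le c^*$. ∎

### G. Proof of Proposition 5

Let arm 1 be optimal and let $\Delta=\Delta_2\le\dots\le\Delta_N$. Lai and Robbins (1985, Theorem 2) show that under a consistent policy, for every $i\ge2$ and $\varepsilon>0$,
$$\mathbb P\big(N_i(T)\ge2(1-\varepsilon)\Delta_i^{-2}\log T\big)\to1.\tag{17}$$
Consistency also gives $N_1(T)/T\to1$ in probability. The counts are monotone, so almost surely every arm is pulled infinitely often and $\hat\theta_t\to\theta$.

The index of arm $i$ is $\hat\theta_{t,i}+a_t/n_i$ with $n_i=N_i(t)+1$. The argument is the same for the original index of Liu et al., where $n_i=N_i(t)$.

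Consider a late round in which arm 2 is pulled, and put $b=a_t/n_2$. Comparison with arm 1 gives $b\ge\Delta-o(1)$. Comparison with arm $i\ge2$ gives $a_t/n_i\le b+\Delta_i-\Delta+o(1)$. Dividing by $b$,
$$\frac{n_2}{n_i}\le1+\frac{\Delta_i-\Delta+o(1)}b\le\frac{\Delta_i}\Delta+o(1).$$

Until the next pull of arm 2, the count $n_2$ increases by only one and the other counts do not decrease. So almost surely $\Delta_iN_i(T)\ge(1-o(1))\Delta N_2(T)$ for every $i\ge2$. Summing over $i$ gives
$$R(T)\ge(1-o(1))(N-1)\,\Delta\,N_2(T).$$
By (17) with $i=2$, the probability that $R(T)\ge2(1-2\varepsilon)(N-1)\Delta^{-1}\log T$ tends to one. Taking expectations and letting $\varepsilon\downarrow0$ proves the claim. ∎
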